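\documentclass[longbibliography]{revtex4-2}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\pij}{\langle ij\rangle}
\newcommand{\taubox}{\tau_{\Box}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A short proof of analyticity of the energy in an Ising spin glass\\ with weakly correlated disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nishimori showed that the average energy of the $\pm J$ Ising spin glass on the hypercubic lattice remains analytic along the Nishimori line when a weak plaquette coupling correlates the disorder. We give a short, self-contained proof of this theorem. A one-bond identity splits a local observable into two: one involves fewer bonds, and the other is small. Repeating the split expresses the energy as a series of polynomials that is dominated by a geometric series on a complex domain. Existence of the thermodynamic limit and analyticity along the entire line follow together, for plaquette couplings below a constant that depends only on the dimension. No clusters are counted and no partition function is estimated.
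\end{abstract}

\maketitle

\section{Introduction}

Gauge symmetry determines the average energy of the $\pm J$ Ising spin glass on the Nishimori line. For independent bonds, the energy per bond is $-\tanh K$ at inverse temperature $K$ \cite{Nishimori1981}. In Ref.~\cite{Nishimori2021}, Nishimori correlated the bonds through a plaquette coupling $K_2$. His main theorem states that, for small $K_2$, the energy on this line is still analytic in $K$ in the thermodynamic limit. A gauge transformation turns the energy into the mean of one bond variable in the $Z_2$ gauge Higgs model, and the work lies in proving that this mean is analytic.

Several methods are available for that step. Reference~\cite{Nishimori2021} adapts the cluster expansion of Osterwalder and Seiler \cite{Osterwalder1978,Fradkin1979}; see Ref.~\cite{Forsstrom2024} for a recent polymer expansion of the same model. This route needs a factorization over connected sets of plaquettes, a count of those sets, and a bound on a ratio of partition functions. In Ref.~\cite{Nishimori2021} the last bound comes from positivity, so it requires a further argument when $K$ is complex. One can instead exclude complex zeros of the partition function by induction, as Barvinok does for general multi-spin interactions \cite{Barvinok2024,Barvinok2026}, and then treat the thermodynamic limit separately. A third method follows a Glauber dynamics backward in time and combines this with a cluster expansion or a percolation estimate \cite{Ott2019,Liu2024}.

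The closest earlier work is the method of correlation equations of Gallavotti and Miracle-Sol\'e, Gruber and Merlini, and Israel \cite{Gallavotti1968,Gruber1973,Israel1976}; see also Refs.~\cite{Holley1976,Series2026}. There a one-site identity, such as that of Callen and Suzuki \cite{Callen1963,Suzuki1965}, is expanded in products of the variables. One bounds the resulting kernel and solves an infinite linear system for all correlation functions in a Banach space.

From that method we take the idea of iterating a one-site identity, with a weight exponential in the number of variables. The picture of a set of relevant variables that usually shrinks and occasionally grows comes from perfect simulation at high noise \cite{Haggstrom2000} and is used with complex weights in Ref.~\cite{Liu2024}. Our simplification is to average one bond with its \emph{uncorrelated} distribution and to keep the whole error as a single function. The identity then has two terms, both polynomial in the bond probability, and each is bounded by the triangle inequality. There is no kernel to expand and no operator to invert. Averages are taken only at real couplings, so zeros of the partition function never enter. The only outside result needed is that a uniform limit of polynomials on an open subset of $\mathbb C$ is holomorphic.

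Section~\ref{sec:main} sets up the model and states the results, and Sec.~\ref{sec:conclusion} concludes. The main theorem is proved in Appendix~\ref{app:proof}. Appendix~\ref{app:general} treats an extension that the main theorem does not use.

\section{Spin glass with weakly correlated disorder}
\label{sec:main}

\subsection{The model}

Let $\Lambda$ be a cube of side $L\ge3$ in $\mathbb Z^d$, $d\ge2$, with free or periodic boundary conditions. It has $N$ sites and $N_B$ bonds. Each bond $b=\pij$ carries a quenched variable $\tau_b=\tau_{ij}=\pm1$, and $\taubox$ is the product of the four variables around a plaquette $\Box$. The disorder has the distribution \cite{Nishimori2021}
\begin{align}
 P(\tau)=\frac1{Z_\tau}\exp\Big(K_1\sum_b\tau_b+K_2\sum_\Box\taubox\Big),
 \label{eq:P}
\end{align}
and $[\,\cdot\,]$ denotes the average with respect to $P$. Given $\tau$, the spins $S_i=\pm1$ have the weight $\exp(K\sum_{\pij}\tau_{ij}S_iS_j)$, with partition function $Z_s(\tau)$ and thermal average $\langle\,\cdot\,\rangle_K$. The average energy is
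\begin{align}
 E(K,K_1,K_2)=-\sum_{\pij}\big[\tau_{ij}\langle S_iS_j\rangle_K\big].
\end{align}
All couplings are real, and from now on $K_1=K$.

\subsection{Average energy in the subspace $K=K_1$}

\subsubsection{Reduction to a single bond}

We recall the gauge argument of Refs.~\cite{Nishimori1981,Nishimori2021}. For $\sigma\in\{\pm1\}^N$ put $\tau^\sigma_{ij}=\tau_{ij}\sigma_i\sigma_j$. This change of variables preserves every $\taubox$. Averaging over $\sigma$, we obtain for any function $F$
\begin{align}
 [F]=\frac1{2^NZ_\tau}\sum_\tau e^{K_2\sum\taubox}\sum_\sigma e^{K\sum\tau_{kl}\sigma_k\sigma_l}F(\tau^\sigma).
\end{align}
For $F=\tau_{ij}$, the inner sum is $Z_s(\tau)\,\tau_{ij}\langle S_iS_j\rangle_K$ by the definition of the thermal average. For $F=\tau_{ij}\langle S_iS_j\rangle_K$ it has the same value, because the substitution $S_k\to S_k\sigma_k$ shows that $F(\tau^\sigma)=F(\tau)$. The two functions thus have the same average, and
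\begin{align}
 E(K,K,K_2)=-\sum_b[\tau_b].
 \label{eq:gauge}
\end{align}

\subsubsection{Analyticity}

The following is Theorem 1 of Ref.~\cite{Nishimori2021}, with the existence of the limit included in the statement.

\begin{theorem}
\label{thm:main}
For each $d\ge2$ there is $\kappa_d>0$ such that, if $|K_2|\le\kappa_d$, the limit
\begin{align}
 \lim_{L\to\infty}\frac{E(K,K,K_2)}{N_B}
\end{align}
exists for every real $K$ and is an analytic function of $K$ on the whole real line. It is the same for free and periodic boundary conditions.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. A remark after it shows that one may take $\kappa_d=1/(80(d-1)^2)$. We make no attempt to reach the true range, which in three dimensions extends to $K_2\approx0.69$ according to simulations \cite{Tupitsyn2010}.

\subsubsection{Other gauge-invariant correlations}

Reference~\cite{Nishimori2021} observes that the theorem survives the addition of a weak coupling between neighboring plaquettes, and raises the case of infinitely many kinds of terms. Our proof covers both, provided that the couplings are small and decay exponentially with the number of bonds they involve. Conditions of this type are familiar from high-temperature theory \cite{Israel1976}.

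Let $X$ range over the finite nonempty sets of bonds of $\mathbb Z^d$ that meet every site an even number of times. Then $\tau_X=\prod_{b\in X}\tau_b$ is gauge invariant.

\begin{theorem}
\label{thm:general}
Take free boundary conditions, and replace $K_2\sum_\Box\taubox$ in Eq.~\eqref{eq:P} by $\sum_{X\subset\Lambda}J_X\tau_X$. Suppose that the real couplings $J_X$ are translation invariant, independent of $K$, and satisfy
\begin{align}
 \sum_{X\ni b}4^{|X|-1}|J_X|\le\frac1{13}\qquad\text{for every bond }b.
 \label{eq:summable}
\end{align}
Then the average energy per bond at $K_1=K$ converges as $L\to\infty$ to an analytic function of $K\in\mathbb R$.
\end{theorem}

The proof is in Appendix~\ref{app:general}.

\section{Conclusion}
\label{sec:conclusion}

For weak plaquette correlations, analyticity of the energy in the subspace $K=K_1$ follows from the gauge identity \eqref{eq:gauge} and one two-term recursion. The temperature enters the recursion only through a probability $p\in[0,1]$. Averaging a bond with weights $p$ and $1-p$ costs a bounded factor even when $p$ is moved into a complex neighborhood of this interval. That is why one estimate covers all temperatures.

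\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:proof}

Each bond $b$ of $\mathbb Z^d$ lies in $m=2(d-1)$ plaquettes. Let $B_b$ be the set of the $3m$ other bonds of these plaquettes. Put $p=e^K/(2\cosh K)$ and, for a function $f$ of the bond variables,
\begin{align}
 M_bf=p\,f|_{\tau_b=1}+(1-p)\,f|_{\tau_b=-1},\qquad
 u_b=1-\exp\Big(-K_2\sum_{\Box\ni b}\taubox\Big).
\end{align}
We have $|u_b|\le\delta:=e^{m|K_2|}-1$. Choose $\kappa_d>0$ so that $|K_2|\le\kappa_d$ implies $3\delta\,4^{3m}\le1/4$.

\medskip
\noindent\emph{The identity.}
Suppose that the $m$ plaquettes containing $b$ lie in $\Lambda$. The factor $1-u_b$ cancels them from Eq.~\eqref{eq:P}, so $(1-u_b)P$ depends on $\tau_b$ only through $e^{K\tau_b}$. Since $\sum_{\tau_b}e^{K\tau_b}(f-M_bf)=0$, we get $[(1-u_b)(f-M_bf)]=0$, that is,
\begin{align}
 [f]=[M_bf]+[u_b(f-M_bf)].
 \label{eq:split}
\end{align}

\medskip
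\noindent\emph{The estimate.}
Now regard $p$ in $M_b$ as a variable in the open set
\begin{align}
 D=\{p\in\mathbb C:\ |p|+|1-p|<2\}\supset[0,1].
\end{align}
A \emph{term} is a pair $(f,A)$, where $A$ is a finite set of bonds of $\mathbb Z^d$ and $f$ is a function of $(\tau_b)_{b\in A}$ whose values are polynomials in $p$. Its \emph{size} is $4^{|A|}\|f\|$, where $\|f\|$ is the supremum of $|f|$ over all $\tau$ and all $p\in D$. If $A\ne\emptyset$, let $b$ be its first bond in a fixed enumeration, and give the term the two \emph{children}
\begin{align}
 \big(M_bf,\ A\setminus\{b\}\big)\qquad\text{and}\qquad\big(u_b(f-M_bf),\ A\cup B_b\big).
 \label{eq:children}
\end{align}
By the triangle inequality, $\|M_bf\|\le2\|f\|$ and $\|u_b(f-M_bf)\|\le3\delta\|f\|$. The sizes of the children therefore add up to at most the size of the parent times
\begin{align}
 \frac24+3\delta\,4^{3m}\le\frac34.
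 \label{eq:contract}
\end{align}

\medskip
\noindent\emph{The iteration.}
Fix a bond $a$. Let generation $0$ be the single term $(\tau_a,\{a\})$, and let generation $n+1$ consist of all children of terms in generation $n$, counted with multiplicity. By Eq.~\eqref{eq:contract}, generation $n$ has total size at most $4(3/4)^n$. Its childless terms, those with $A=\emptyset$, are polynomials in $p$ alone. Call their sum $q_n(p)$. Then $|q_n|\le4(3/4)^n$ on $D$, so
\begin{align}
 q(p)=\sum_{n\ge0}q_n(p)
\end{align}
converges uniformly and is holomorphic on $D$. The construction does not involve $\Lambda$. A lattice symmetry carries it to any other starting bond $b$ without changing the $q_n$.

Return to $p=e^K/(2\cosh K)$ with $K$ real. The first $n$ steps use only plaquettes within distance $n$ of the starting bond $b$, in the maximum norm. If $b$ is farther than $n$ from the faces of $\Lambda$, we may apply Eq.~\eqref{eq:split} at each of these steps. Thus $[\tau_b]$ equals $\sum_{k<n}q_k(p)$ plus the sum of $[f]$ over generation $n$, and
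\begin{align}
 \Big|[\tau_b]-\sum_{k<n}q_k(p)\Big|\le4\Big(\frac34\Big)^n.
\end{align}
For fixed $n$, the remaining bonds form a vanishing fraction of all bonds as $L\to\infty$, and they satisfy $|[\tau_b]|\le1$. Letting $L\to\infty$ and then $n\to\infty$ in Eq.~\eqref{eq:gauge} gives
\begin{align}
 \lim_{L\to\infty}\frac{E(K,K,K_2)}{N_B}=-q\Big(\frac{e^K}{2\cosh K}\Big),
\end{align}
which is analytic at every real $K$.\hfill$\square$

\medskip
\noindent\emph{Remark 1.}
Any function of finitely many bond variables can serve as generation $0$. Its average therefore also has an analytic limit as the faces of $\Lambda$ recede.

\medskip
\noindent\emph{Remark 2.}
The numbers $2$ and $4$ in the definitions of $D$ and of the size can be replaced by any $s$ and $r$ with $1<s<r$. The factor in Eq.~\eqref{eq:contract} becomes $s/r+(1+s)\delta r^{3m}$, and it need only be less than $1$. Take $r=1+1/(3m)$, so that $r^{3m}<e$, and take $s$ close to $1$. It then suffices that $2e(3m+1)\delta\le1$. This holds for $|K_2|\le1/(20m^2)$, because then $\delta\le1.02/(20m)$, while $3m+1\le7m/2$. Hence $\kappa_d=1/(80(d-1)^2)$ is admissible.

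\medskip
\noindent\emph{Remark 3.}
The iteration can also be run in $\Lambda$ itself, with $u_b$ and $B_b$ built from the plaquettes that are present. Equation~\eqref{eq:split} then applies at every step, so each finite-volume $[\tau_b]$ extends to a holomorphic function on $D$ bounded by $16$. By Cauchy's estimate and $dp/dK=2p(1-p)$, each $K$-derivative of $E(K,K,K_2)/N_B$ is bounded uniformly in $L$ and $K$. The first derivative is the quantity that bounds the specific heat in Ref.~\cite{Nishimori2021}.

\section{Proof of Theorem \ref{thm:general}}
\label{app:general}

Equation~\eqref{eq:gauge} still holds, since every $\tau_X$ is gauge invariant. In Appendix~\ref{app:proof}, take
\begin{align}
 u_b=1-\exp\Big(-\sum_{X\ni b}J_X\tau_X\Big)
 =-\sum_{k\ge1}\frac{(-1)^k}{k!}\sum_{X_1,\dots,X_k\ni b}\ \prod_{i=1}^kJ_{X_i}\tau_{X_i}.
\end{align}
Divide the second child in Eq.~\eqref{eq:children} into one child for each summand, with bond set $A\cup X_1\cup\dots\cup X_k$. This set has at most $|A|+\sum_i(|X_i|-1)$ elements. By Eq.~\eqref{eq:summable}, the total size of these children is at most $3(e^{1/13}-1)<1/4$ times that of the parent. Generation $n$, now countable, again has total size at most $4(3/4)^n$. The series of all childless terms descending from $(\tau_a,\{a\})$ thus converges absolutely and uniformly on $D$ to a holomorphic function $q^{(a)}$.

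In $\Lambda$, Eq.~\eqref{eq:split} holds for every bond once we set $J_X=0$ for $X\not\subset\Lambda$. This deletes the terms whose construction uses such an $X$ and leaves the others unchanged. Iterating indefinitely shows that $[\tau_a]$ is the sum of a subseries of the series for $q^{(a)}(p)$. Each term uses finitely many sets $X$, so it is retained when $a$ is far enough from the faces. By absolute convergence, $[\tau_a]\to q^{(a)}(p)$ as this distance tends to infinity.

Translations carry the construction to all bonds parallel to $a$. Choose one bond $a_\mu$ in each of the $d$ directions. Discarding the bonds near the faces as before, we find that the energy per bond tends to $-d^{-1}\sum_{\mu=1}^dq^{(a_\mu)}(p)$, which is analytic in $K$.\hfill$\square$

\end{document}
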